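# One Potential for Online Submodular Maximization with Adversarial or Stochastic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the guarantees of Sadeghi, Raut and Fazel for online DR-submodular maximization under a long-term convex constraint. The proof covers their main algorithm and all five of its bounds: constraint violation, regret against window and dynamic benchmarks, and stochastic regret in expectation and with high probability. It allows arbitrary parameters and gives the same or smaller constants. The original analysis imports a multi-round drift theorem to control the dual variables. We replace that theorem by a look at one round, the round in which a primal-dual potential peaks. Telescoping the same potential gives one inequality from which all four regret bounds follow. Apart from elementary convexity, the only result used without proof is the Azuma–Hoeffding inequality.

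## 1 Introduction

A learner with a budget must often act before seeing either the reward or the cost of its action. It aims to earn nearly as much as a feasible benchmark while overspending by an amount sub-linear in the horizon $T$. For monotone DR-submodular rewards and convex costs, Sadeghi, Raut and Fazel [1] showed that one algorithm achieves this in two regimes. With adversarial costs and a benchmark that is feasible on every window of $W$ rounds, its $(1-\frac1e)$-regret and constraint violation are both $\mathcal O(\sqrt{WT})$. With i.i.d. costs, both are $\mathcal O(\sqrt T)$. The explicit form of this result, Theorems 1–5 of [1], is what we prove here.

### 1.1 Related work

**Online submodular maximization.** The algorithm of [1] places the primal-dual method of Neely and Yu [2] inside the Meta-Frank-Wolfe scheme of [3]. The factor $1-\frac1e$ comes from the continuous greedy recursion [4, 5], which we also use. Surrogate gradients [6, 7] can replace that recursion, but they change the algorithm and leave the constraint still to be analyzed.

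**Online optimization with long-term constraints.** Sub-linear regret and violation cannot both be guaranteed against a benchmark that is feasible only over the whole horizon [8]. Window benchmarks were introduced in [9] and carried over to submodular rewards in [10]. Exponential potentials give short analyses without a strictly feasible action [11–13]. Those results concern other algorithms and carry a logarithmic factor in the violation or in the budget, so they do not imply the bounds of [1].

**Bounds on dual variables.** The analysis in [1] rests on Theorem 2 of [2]. That theorem is proved by induction on time, summing the drift over many rounds to reach a contradiction. Arguments over intervals of rounds also appear in [14–16]. One-round threshold arguments on the dual variable alone are known for the dual subgradient method [17] and for fixed constraints [18, Lemma 9], and they are the closest precedents of our Lemma 2. Applied here, such an argument would charge the whole proximal term to one round and give a bound of order $T$. We keep that term inside the potential. The potential is then the classical primal-dual distance of saddle-point methods [19], centered at the strictly feasible action instead of a saddle point. We have not found this use of it in earlier analyses of the method of [2].

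| Step | Proof in [1] | Proof here |
|---|---|---|
| Dual bound | Imported from [2]; induction and drift over $V+1$ rounds, $V$ an integer | One round at the peak of the potential, any $V>0$ |
| Window benchmark | Sum over all overlapping windows; four separate estimates, one using the dual bound | Disjoint blocks; no dual bound |
| Frank-Wolfe recursion | Unrolled four times | Unrolled once |

Table 1: Where the two proofs differ. $V$ is a parameter of the algorithm.

### 1.2 Contributions

• We bound the dual variables in a few lines (Lemma 2). The bound is never larger than the one imported in [1].

• We derive the four regret bounds from one pathwise inequality (Lemma 3). For windows, this removes one term from the bound of [1].

The one-round inequality of Lemma 1 is not new. It is essentially [2, Lemma 4] and inequality (2) in the appendix of [1]. The estimate for a single window comes from [9] and [10, Lemma 4.2]. Both are proved again below. We do not treat the faster, less accurate variant in Section 5 of [1]. All lemmas and theorems are proved in the appendix.

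### 1.3 Notations

Let $[T]=\{1,\dots,T\}$ and $[u]_+=\max\{u,0\}$. The order $\preceq$ and the maximum $\vee$ of vectors are taken entry-wise. Norms are Euclidean, and $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$.

## 2 DR-submodular functions

A differentiable function $f$ on a box in $\mathbb R^n_+$ is DR-submodular if $x\preceq y$ implies $\nabla f(x)\succeq\nabla f(y)$. Such a function is concave along non-negative directions. If it is also monotone, then $\nabla f\succeq0$, and since $0\preceq x\vee y-x\preceq y$, we have:

$$f(y)-f(x)\le f(x\vee y)-f(x)\le\langle\nabla f(x),x\vee y-x\rangle\le\langle\nabla f(x),y\rangle.\tag{1}$$

We call $f$ $L$-smooth along non-negative directions if $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\frac L2\|y-x\|^2$ whenever $x\preceq y$.

## 3 Problem formulation

In round $t\in[T]$ the learner plays $x_t\in\mathcal X$ and then sees a reward function $f_t$ and a cost function $h_t$. The budget is $B_T>0$. Put $\rho=B_T/T$ and $g_t=h_t-\rho$. The assumptions are those of [1], except that $h_t$ need not be monotone.

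**Assumption 1.** $\mathcal X\subset\mathbb R^n_+$ is compact and convex, contains $0$, and has diameter $R$.

**Assumption 2.** Each $f_t$ is monotone and DR-submodular, with $f_t(0)=0$. On $\mathcal X$, it is $L$-smooth along non-negative directions and satisfies $\|\nabla f_t\|\le\beta$ and $f_t\le F$.

**Assumption 3.** Each $h_t$ is convex, with $h_t(0)=0$. On $\mathcal X$, we have $\|\nabla g_t\|\le\beta$ and $|g_t|\le G$.

As in [1], whose proof also evaluates $f_t$ at $x\vee y$, the rewards are understood to be monotone and DR-submodular on a box containing $\mathcal X$. We write $D=G+\beta R$. Since $g_t(0)=-\rho$, we have $\rho\le G\le D$.

### 3.1 Benchmarks

**Total constraint violation.** This is $C_T=\sum_{t=1}^Tg_t(x_t)$.

**Adversarial regret.** The regret against a sequence $y_1,\dots,y_T\in\mathcal X$ is

$$\sum_{t=1}^T\Big(\big(1-\tfrac1e\big)f_t(y_t)-f_t(x_t)\Big).$$

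For $W\in[T]$, the static regret $R^{(A,S)}_{W,T}$ takes $y_t=x_W^*$, the best fixed action satisfying $\sum_{t=s}^{s+W-1}g_t(x)\le0$ for all $s\in[T-W+1]$. The dynamic regret $R_T^{(A,D)}$ takes any sequence $y_t=x_t^*$ with $g_t(x_t^*)\le0$. Following [1], its path length is $P_T^*=\sum_{t=1}^{T-1}\|x_t^*-x_{t-1}^*\|$, where $x_0^*=0$.

**Stochastic regret.** Here the $h_t$ are i.i.d., and $R_T^{(S,S)}$ takes $y_t=x^*$, the best fixed action with $\mathbb E[g_t(x)]\le0$. The rewards are arbitrary but fixed before the costs are drawn. Thus $x^*$ does not depend on the samples, as the proofs in [1] also require.

## 4 One potential for adversarial or stochastic constraints

Fix $V>0$, $\alpha>0$ and $K\in\mathbb N$. The building block is the following recursion from [2], driven by arbitrary vectors $a_t$ with $\|a_t\|\le\beta$. It starts at $v_1=0$, $q_1=0$ and sets

$$v_{t+1}=\mathcal P_{\mathcal X}\Big(v_t+\frac{Va_t-q_t\nabla g_t(v_t)}{2\alpha}\Big),\qquad q_{t+1}=[q_t+\ell_t(v_{t+1})]_+,\tag{2}$$

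where $\ell_t(x)=g_t(v_t)+\langle\nabla g_t(v_t),x-v_t\rangle$. On $\mathcal X$ we have $\ell_t\le g_t$ and $|\ell_t|\le D$. In particular, $|q_{t+1}-q_t|\le D$.

> **Algorithm 1** (Sadeghi, Raut and Fazel [1])
>
> Keep $K$ copies $(v_t^{(k)},q_t^{(k)})$ of (2). For $t=1,\dots,T$:
>
> 1. Set $x_t^{(k)}=\frac1K\sum_{j<k}v_t^{(j)}$ for $k\in[K+1]$, and play $x_t=x_t^{(K+1)}$.
> 2. Observe $f_t$ and $g_t$, and update copy $k$ with $a_t^{(k)}=\nabla f_t(x_t^{(k)})$.

Each $x_t^{(k)}$ is a convex combination of $0$ and points of $\mathcal X$, so it lies in $\mathcal X$. In [1] the primal step is written as a quadratic maximization, which becomes (2) on completing the square. Their $\lambda_{t+1}^{(k)}$ is our $q_t^{(k)}$, with their placeholder functions $f_0,g_0$ taken to be zero.

For a single copy of (2), define:

$$\Phi_t(y)=\frac{q_t^2}2+\alpha\|v_t-y\|^2,\qquad c=\frac{D^2}2+\frac{V^2\beta^2}{4\alpha},\qquad \tau=\frac{c+V\beta R}{\rho}.$$

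**Lemma 1.** *For all $t\in[T]$ and $y\in\mathcal X$:*

$$\Phi_{t+1}(y)-\Phi_t(y)\le c+q_tg_t(y)-V\langle a_t,y-v_t\rangle.$$

We use this inequality twice. At $y=0$, it says that the potential can rise only while $q_t<\tau$. So the dual variable is small when the potential peaks, and the peak bounds the dual variable in every other round.

**Lemma 2.** *For all $t\in[T+1]$, we have $q_t\le\Lambda:=\sqrt{(\tau+D)^2+2\alpha R^2}$.*

At the benchmark, the inequality telescopes into a regret bound. Define:

$$\eta=\frac{V\beta^2}{4\alpha}+\frac{D^2}{2V}+\frac{LR^2}{2K},\qquad w_k=\frac1K\Big(1-\frac1K\Big)^{K-k},\qquad\bar q_t=\sum_{k=1}^Kw_kq_t^{(k)},$$

with $0^0=1$. Since $\sum_kw_k\le1$, we have $0\le\bar q_t\le\Lambda$ and $|\bar q_{t+1}-\bar q_t|\le D$. Moreover, $\bar q_t$ is determined by the rounds before $t$.

**Lemma 3.** *Let $N\in[T]$, $y_1,\dots,y_N\in\mathcal X$ and $y_0=0$. Put $M=\sum_{t=1}^N\min\{R^2,\,2R\|y_t-y_{t-1}\|\}$. Then:*

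$$\sum_{t=1}^N\Big(\big(1-\tfrac1e\big)f_t(y_t)-f_t(x_t)\Big)\le\eta N+\frac{\alpha M}V+\frac1V\sum_{t=1}^N\bar q_tg_t(y_t).$$

For a fixed benchmark, $M\le R^2$. It remains only to bound the last sum in each setting.

### 4.1 Performance guarantees

The theorems below concern Algorithm 1 and are numbered as in [1]. In our notation, the constant $\theta$ of that paper is

$$\theta=\max\Big\{D,\ \frac\tau V+\frac{\alpha R^2}{\rho V(V+1)}+\frac{D(V+2)}{2V}\Big\}.$$

**Theorem 1.** *(**Total constraint violation bound**) We have $\Lambda\le\theta V$, and for every sequence of rewards and costs:*

$$C_T\le\Lambda+\frac{\beta^2(V+\Lambda)T}{2\alpha}\le\theta V+\frac{\beta^2T}{4V}+\frac{\beta^2(1+\theta)^2V^3T}{4\alpha^2}.$$

The last expression is the bound of [1].

**Theorem 2.** *(**Adversarial static regret bound**) For every $W\in[T]$:*

$$R_{W,T}^{(A,S)}\le F(W-1)+\Big(\eta+\frac{DG(W-1)}{2V}\Big)(T-W+1)+\frac{\alpha R^2}V.$$

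The bound of [1] has $D^2$ in place of $DG$, and the further non-negative term $\frac1{2V}\min\{\theta^2V^2,D^2(W-1)(2W-1)/6\}$.

**Theorem 3.** *(**Adversarial dynamic regret bound**)*

$$R_T^{(A,D)}\le\eta T+\frac{\alpha R^2}V+\frac{2\alpha RP_T^*}V.$$

**Theorem 4.** *(**Expected regret bound**) With i.i.d. costs:*

$$\mathbb E[R_T^{(S,S)}]\le\eta T+\frac{\alpha R^2}V.$$

**Theorem 5.** *(**High probability regret bound**) With i.i.d. costs and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$:*

$$R_T^{(S,S)}\le\frac{\Lambda G}V\sqrt{2T\log\frac1\delta}+\eta T+\frac{\alpha R^2}V.$$

Theorems 3 and 4 coincide with those of [1]. Theorem 5 has $\Lambda/V\le\theta$ in place of $\theta$.

To read off the rates, treat $R,\beta,L,F,G,\rho$ as constants. Then $\Lambda=\mathcal O(V)$ whenever $1\le V\le\alpha\le V^2$.

• With $V=\sqrt{WT}$, $\alpha=V\sqrt T$ and $K=\lceil\sqrt{T/W}\rceil$, the static regret and the violation are $\mathcal O(\sqrt{WT})$. For $W=T^{1-\epsilon}$, this is $\mathcal O(T^{1-\epsilon/2})$.

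• The same choice with $W=1$ gives $\mathcal O(\sqrt T)$ violation and stochastic regret. The high probability bound has an additional $\mathcal O(\sqrt{T\log(1/\delta)})$ term.

• Given $P\in[1,T]$ with $P_T^*\le P$, the choice $V=\sqrt{T/P}$, $\alpha=V^2$ and $K=\lceil V\rceil$ gives $\mathcal O(\sqrt{TP})$ dynamic regret and violation.

## 5 Conclusion

The five guarantees of [1] come from one potential evaluated at two points. At the zero action, its peak bounds the dual variables and hence the violation. At the benchmark, its increments bound the regret. No multi-round drift theorem or averaging over overlapping windows is needed.

# Appendix

## A Proof of Lemma 1

Let $d=v_{t+1}-v_t$. The optimality condition for the projection in (2) gives:

$$\langle Va_t-q_t\nabla g_t(v_t),\,y-v_{t+1}\rangle\le2\alpha\langle d,\,y-v_{t+1}\rangle=\alpha\big(\|v_t-y\|^2-\|v_{t+1}-y\|^2-\|d\|^2\big).$$

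The left side equals $V\langle a_t,y-v_t\rangle-V\langle a_t,d\rangle+q_t\ell_t(v_{t+1})-q_t\ell_t(y)$. Using $\ell_t(y)\le g_t(y)$ and $V\langle a_t,d\rangle-\alpha\|d\|^2\le\frac{V^2\beta^2}{4\alpha}$, we obtain:

$$q_t\ell_t(v_{t+1})+\alpha\|v_{t+1}-y\|^2-\alpha\|v_t-y\|^2\le\frac{V^2\beta^2}{4\alpha}+q_tg_t(y)-V\langle a_t,y-v_t\rangle.$$

Squaring the dual update gives $\frac12(q_{t+1}^2-q_t^2)\le q_t\ell_t(v_{t+1})+\frac12D^2$. Add the two inequalities. $\square$

## B Proof of Lemma 2

Write $\Phi_t=\Phi_t(0)$. Since $g_t(0)=-\rho$ and $\langle a_t,v_t\rangle\le\beta R$, Lemma 1 gives $\Phi_{t+1}-\Phi_t\le\rho(\tau-q_t)$.

Let $s$ be the first maximizer of $\Phi_t$ over $[T+1]$. If $s=1$, the maximum is $0$ and every $q_t$ vanishes. Otherwise $\Phi_s>\Phi_{s-1}$, so $q_{s-1}<\tau$ and $q_s\le\tau+D$. Hence, for every $t$:

$$q_t^2\le2\Phi_t\le2\Phi_s\le(\tau+D)^2+2\alpha R^2.\qquad\square$$

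## C Proof of Lemma 3

Fix $t$ and let $r_k=f_t(y_t)-f_t(x_t^{(k)})$. By (1), $r_k\le\langle a_t^{(k)},y_t\rangle$. Together with smoothness, this gives:

$$r_{k+1}\le r_k-\frac1K\langle a_t^{(k)},v_t^{(k)}\rangle+\frac{LR^2}{2K^2}\le\Big(1-\frac1K\Big)r_k+\frac1K\Big(\langle a_t^{(k)},y_t-v_t^{(k)}\rangle+\frac{LR^2}{2K}\Big).$$

Unrolling, with $r_1=f_t(y_t)\ge0$ and $(1-\frac1K)^K\le\frac1e$, we get:

$$\big(1-\tfrac1e\big)f_t(y_t)-f_t(x_t)\le\frac{LR^2}{2K}+\sum_{k=1}^Kw_k\langle a_t^{(k)},y_t-v_t^{(k)}\rangle.\tag{3}$$

Next, fix a copy $k$, drop its superscript, and sum Lemma 1 at $y=y_t$ over $t\in[N]$. Since $\Phi_1(y_0)=0$ and $\Phi_{N+1}(y_N)\ge0$, we have:

$$V\sum_{t=1}^N\langle a_t,y_t-v_t\rangle\le cN+\sum_{t=1}^Nq_tg_t(y_t)+\sum_{t=1}^N\big(\Phi_t(y_t)-\Phi_t(y_{t-1})\big).\tag{4}$$

The terms of the last sum are $\alpha(\|v_t-y_t\|^2-\|v_t-y_{t-1}\|^2)$. The two distances lie in $[0,R]$ and differ by at most $\|y_t-y_{t-1}\|$, so that sum is at most $\alpha M$. Now sum (3) over $t$ and insert (4) for each copy. The claim follows from $\sum_kw_k\le1$ and $\eta=\frac cV+\frac{LR^2}{2K}$. $\square$

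## D Proof of Theorem 1

Projection is non-expansive, so Lemma 2 gives $\|v_{t+1}-v_t\|\le\beta(V+\Lambda)/(2\alpha)$ in each copy. Therefore:

$$g_t(v_t)\le\ell_t(v_{t+1})+\beta\|v_{t+1}-v_t\|\le q_{t+1}-q_t+\frac{\beta^2(V+\Lambda)}{2\alpha}.$$

Sum over $t$ and use $q_{T+1}\le\Lambda$. Since $g_t(x_t)\le\frac1K\sum_kg_t(v_t^{(k)})$ by convexity, averaging over the copies proves the first bound on $C_T$.

It remains to compare constants with [1]. Put $A=\tau+D$, $z=DV/2$ and $u=\alpha R^2/(\rho(V+1))$, so that $\theta V\ge A+z+u$. Since $A\ge D\ge\rho$ and $(z+u)^2\ge4zu$, we have:

$$(\theta V)^2\ge A^2+2Au+4zu\ge A^2+2D(V+1)u\ge A^2+2\alpha R^2=\Lambda^2.$$

The second bound follows from $\Lambda\le\theta V$ and the AM–GM inequality $\frac{(1+\theta)V}{2\alpha}\le\frac1{4V}+\frac{(1+\theta)^2V^3}{4\alpha^2}$. $\square$

## E Proof of Theorem 2

Let $y=x_W^*$ and $N=W\lfloor T/W\rfloor$, and cut $[N]$ into consecutive blocks of length $W$. On a block $I$ that starts at $s$, we have $\bar q_s\sum_{t\in I}g_t(y)\le0$ and $|\bar q_t-\bar q_s|\le D(t-s)$. Thus:

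$$\sum_{t\in I}\bar q_tg_t(y)\le\sum_{t\in I}(\bar q_t-\bar q_s)g_t(y)\le DG\,\frac{W(W-1)}2.$$

By Lemma 3, the regret over $[N]$ is at most $\gamma N+\alpha R^2/V$, where $\gamma=\eta+\frac{DG(W-1)}{2V}$. Also, no single round has regret above $F$, because $0\le f_t\le F$. Since $N\ge T-W+1$, we conclude:

$$R_{W,T}^{(A,S)}-\frac{\alpha R^2}V\le N\min\{\gamma,F\}+(T-N)F\le(T-W+1)\gamma+(W-1)F.\qquad\square$$

## F Proof of Theorem 3

Apply Lemma 3 with $N=T$ and $y_t=x_t^*$. Every term $\bar q_tg_t(x_t^*)$ is non-positive. Bounding the last term of $M$ by $R^2$ gives $M\le R^2+2RP_T^*$. $\square$

Bounding the first term of $M$ by $R^2$ instead proves the same statement for the path length $\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|$.

## G Proof of Theorems 4 and 5

Let $Z_t=\bar q_tg_t(x^*)/V$. By Lemma 3:

$$R_T^{(S,S)}\le\eta T+\frac{\alpha R^2}V+\sum_{t=1}^TZ_t.$$

Let $\mathcal F_t$ be generated by $g_1,\dots,g_t$. Then $\bar q_t\ge0$ is $\mathcal F_{t-1}$-measurable and $g_t(x^*)$ is independent of $\mathcal F_{t-1}$, so $\mathbb E[Z_t\mid\mathcal F_{t-1}]\le0$. Taking expectations proves Theorem 4.

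The Azuma–Hoeffding inequality [20], in its supermartingale form, states that an adapted sequence with $\mathbb E[Z_t\mid\mathcal F_{t-1}]\le0$ and $|Z_t|\le b$ satisfies $\sum_{t=1}^TZ_t\le b\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$. By Lemma 2 we may take $b=\Lambda G/V$, which proves Theorem 5. $\square$
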